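# Exact second-order cone formulations for cardinality constrained minimization of semialgebraic concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the set $\mathcal P=\{(w,x)\in\mathbb R\times\{0,1\}^n: w\ge f(a'x),\ \sum_i x_i\le k\}$, where $f$ is concave and $a\ge 0$. Yu and Ahmed described its convex hull for identical weights and left general weights open. We prove that if $f$ is semialgebraic, as is the square root of mean-risk optimization, then for arbitrary real weights $\operatorname{conv}(\mathcal P)$ has an exact second-order cone extended formulation of size $O((nk)^8)$. The constant depends only on $f$. This is an existence result, with real coefficients. For semialgebraic $f$, exact linear formulations of polynomial size exist for all weights if and only if $f$ is piecewise rational. For the square root with weights $1,2,4,\dots$, they need size $\Omega(2^{k/2}/k)$. We also obtain polytopes, with irrational vertices, whose linear extension complexity is exponential in their second-order cone extension complexity. For $\log(1+t)$ and for irrational powers, some weights force even semidefinite formulations to have size exponential in $k$.

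## 1 Introduction

Many discrete models charge a concave function of a weighted sum of binary decisions. Two common sources of such terms are the following.

*Mean-risk models:* If item costs are independent with variances $a_i$, the standard deviation of the total cost is $\sqrt{a'x}$. It enters the objective or a chance constraint [1].

*Economies of scale:* The cost of serving a total demand $a'x$ is often modeled by $t^p$ with $0<p<1$, by $t/(1+t)$, or by $\log(1+t)$.

When at most $k$ items can be chosen, the relevant substructure is

$$\mathcal P=\Big\{(w,x)\in\mathbb R\times\{0,1\}^n:\ w\ge f(a'x),\ \sum_{i=1}^n x_i\le k\Big\},$$

where $f:[0,\infty)\to\mathbb R$ is concave, $a\in\mathbb R^n_+$ and $1\le k\le n$. We write $\mathcal Q$ for the same set without the cardinality constraint. Linear optimization over $\mathcal P$ takes polynomially many arithmetic operations and evaluations of $f$ [12]. This led Yu and Ahmed [20] to look for a tractable description of $\operatorname{conv}(\mathcal P)$, which they found for identical weights. We ask which standard conic models can describe this hull exactly, in polynomial size, for arbitrary weights.

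A *formulation* of a convex set writes it as an affine image of an affine section of a cone. Real coefficients are allowed. It is a *linear*, *second-order cone* (SOC), or *semidefinite* formulation of *size* $r$ if the cone is $\mathbb R^r_+$, $(\mathbb S^2_+)^r$, or $\mathbb S^r_+$, respectively. Here $\mathbb S^r_+$ is the cone of positive semidefinite matrices of order $r$, and $\mathbb S^2_+$ is isomorphic to the three-dimensional second-order cone. We call $f$ *semialgebraic* if its graph is semialgebraic. We call it *piecewise rational* if it is a rational function on each part of a finite partition of $[0,\infty)$ into points and intervals.

We make three contributions. First, for every semialgebraic concave $f$, we show that $\operatorname{conv}(\mathcal P)$ has an SOC formulation of size $O((nk)^8)$, independently of the weights (Theorem 2.3.3). The formulation is linear when $f$ is piecewise rational. Second, for every other semialgebraic concave $f$, we give weights for which linear formulations have size exponential in $k$ (Theorem 3.1.2). So the mean-risk hull is a polyhedron that has a small exact description by second-order cones, but in general none by linear inequalities. The same ideas give an exponential gap already for polygons (Proposition 3.1.4). Finally, we show that the semialgebraic assumption cannot simply be dropped, even for semidefinite formulations (Proposition 3.2.1).

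These results concern the size of exact formulations. We give neither an efficient construction algorithm nor a list of facets in the original variables, and the exponent is too large for computation. The lower bounds rely on irrational vertices, so they say nothing about 0/1 polytopes.

We end the introduction with the related literature. The hull of $\mathcal Q$ is given by the extended polymatroid inequalities [7, 17], which were applied to mean-risk problems in [1]. After [20], Yu and Küçükyavuz [21] found facets of $\operatorname{conv}(\mathcal P)$ for two distinct weights, and a complete description when also $k=2$. Qian et al. [18] study generalized upper bound constraints.

Fawzi et al. [8] asked for polytopes with a large gap between linear and semidefinite extension complexity. The best published gap for polytopes that we know of is polynomial [9]. Exponential gaps are known for approximating spectrahedra [5]. Second-order cones, in contrast, have linear approximations of size logarithmic in the inverse accuracy [2]. Our results show that this approximation cannot be made exact at polynomial cost, even when the set described is a polytope.

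We borrow several ideas. The upper bound uses slack factorizations [11, 19]. Charging the change in a computed quantity to the Hamming distance is an idea of Hrubeš [15] for Boolean circuits. Counting conjugates by Bézout's inequality goes back to Heintz and Sieveking [14], and square roots of primes were used for a different rank bound in [16]. The transcendence argument follows [10].

## 2 Compact Formulations for $\operatorname{conv}(\mathcal P)$

Let $N=\{1,\dots,n\}$. We identify subsets of $N$ with binary vectors. Constants in $O(\cdot)$ depend only on $f$.

A *kernel* is a real function $K(x,y)$ on a product of two finite sets, the rows and the columns. Its *rank* will mean the least $r$ such that

$$K(x,y)=\sum_{l=1}^r\langle U_l(x),V_l(y)\rangle,\qquad U_l(x),V_l(y)\in\mathbb S^2_+ .$$

Its *nonnegative rank* is defined in the same way with nonnegative scalars, and is at least its rank. Both are subadditive. Neither increases when $K$ is multiplied by a nonnegative function of the row or of the column. Hence we may partition a kernel into rectangles and add their ranks. A kernel $(\phi(x)-\psi(y))^2$ has rank at most one.

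We first work with $\mathcal Q$. Items of weight zero contribute only a factor $[0,1]$ to its hull, so assume $a>0$. To allow changes of variable, write $s(x)=a_0+a'x$, where initially $a_0=0$. Given a permutation $\sigma$ of $N$, let $t_i$ be the value of $s$ on the prefix of $\sigma$ that precedes $i$, and put

$$\rho_i=\frac{f(t_i+a_i)-f(t_i)}{a_i},\qquad \ell_\sigma(x)=f(a_0)+\sum_i\rho_ia_ix_i .$$

The slopes $\rho_i$ are nonincreasing along $\sigma$. By [7, 17], $\operatorname{conv}(\mathcal Q)$ is defined by $x\in[0,1]^n$ and $w\ge\ell_\sigma(x)$ for all $\sigma$. The *slack kernel* is

$$D(x,\sigma)=f(s(x))-\ell_\sigma(x),\qquad x\in\{0,1\}^n .$$

It does not change when an affine function is added to $f$.

Suppose $y$ is a prefix of $\sigma$, and $\rho$ satisfies $\rho_i\ge\rho$ for $i\in y$ and $\rho_i\le\rho$ for $i\notin y$. Since $\ell_\sigma(y)=f(s(y))$, we have

$$D=\big[f(s(x))-f(s(y))-\rho\,(s(x)-s(y))\big]+\sum_i|\rho_i-\rho|\,a_i\,|x_i-y_i|. \tag{1}$$

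If $y$ and $\rho$ depend only on $\sigma$, the sum has nonnegative rank at most $2n$.

### 2.1 Reduction to the slack kernel

**Lemma 2.1.1.** *If $D$ has rank $r$, then $\operatorname{conv}(\mathcal Q)$ has an SOC formulation of size $r+2n+1$. If $D$ has nonnegative rank $r$, it has a linear formulation of that size.*

*Proof.* Let $D=\sum_l\langle U_l(x),V_l(\sigma)\rangle$. Consider the system

$$0\le x\le 1,\quad z\ge0,\quad U_l\in\mathbb S_+^2,\quad w-\ell_\sigma(x)=z+\sum_l\langle U_l,V_l(\sigma)\rangle\quad\forall\sigma .$$

It implies all the inequalities defining $\operatorname{conv}(\mathcal Q)$. Each point of $\mathcal Q$ extends to a solution with $U_l=U_l(x)$ and $z=w-f(a'x)$. The equations define an affine subspace, so a maximal independent subset of them suffices. The linear case is the same. □

The cardinality constraint is handled by the usual encoding of subsets as order ideals of a grid.

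**Lemma 2.1.2.** *The set $\operatorname{conv}(\mathcal P)$ is a linear image of the intersection of $\operatorname{conv}(\mathcal Q')$ with $2nk$ halfspaces. Here $\mathcal Q'$ is an unconstrained set with $nk$ items, nonnegative weights, and the same function $f$.*

*Proof.* Sort the weights so that $a_1\ge\dots\ge a_n\ge a_{n+1}:=0$. Introduce variables $z_{il}$ for $i\in N$ and $1\le l\le k$, subject to

$$z_{i-1,l}\le z_{il}\le z_{i-1,l-1}, \tag{2}$$

where $z_{i0}=1$ for $i\ge0$ and $z_{0l}=0$ for $l\ge1$. The binary solutions of (2) correspond to the feasible vectors $x$, with $z_{il}=1$ exactly when $x_1+\dots+x_i\ge l$. Under this correspondence,

$$x_i=\sum_l(z_{il}-z_{i-1,l}),\qquad a'x=\sum_{i,l}(a_i-a_{i+1})z_{il}.$$

Give $z_{il}$ the weight $a_i-a_{i+1}$ in $\mathcal Q'$. By [17], a point $(w,z)\in\operatorname{conv}(\mathcal Q')$ is a convex combination of points of $\mathcal Q'$ whose binary parts are level sets $\{z\ge\theta\}$ with $0<\theta\le1$. If $z$ satisfies (2), so do these level sets. □

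It remains to bound the rank of $D$. We divide its rows according to the value of $s(x)$, so that $f$ is nearly quadratic on each part.

### 2.2 Local case: Nearly Quadratic Functions

For $J\subseteq N$, define

$$s_J(x)=a_0+\sum_{i\in J}a_ix_i,\qquad \Lambda_J(x,y)=\sum_{i\in J}a_i|x_i-y_i| .$$

In this subsection $f$ is concave on an interval containing $[-5,5]$ and all values of $s$. We write $f(t)=-t^2/2+g(t)$ and $g_b(t)=g(t+b)-g(t)$. With $\delta=1/(72n)$, we assume:

**(A1)** On $[-5,5]$, $g$ is twice differentiable with $|g'|\le\delta$ and $|g''|\le\delta$.

**(A2)** For all $J\subseteq N$ and $0<b\le1$, the kernels

$$\delta\Lambda_J(x,y)+g(s_J(x))-g(s_J(y)),\qquad \delta b\,\Lambda_J(x,y)+g_b(s_J(x))-g_b(s_J(y))$$

have rank $O(n)$ on the binary vectors $x,y$ with $s_J(x),s_J(y)\in[-5,4]$.

We consider only rows with $|s(x)|\le1$, and abbreviate $s=s(x)$. We write $K\preceq K'$ if $K'-K$ has rank $O(n^2)$ on the rectangle under discussion.

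Call $\sigma$ *near* if $s$ takes a value in $[-1,1]$ on some prefix of $\sigma$. For a near permutation, call a prefix *admissible* if its value lies in $[-4,4]$. Let $B$ and $B\cup M$ be the smallest and largest admissible prefixes, with $B\cap M=\emptyset$, and let $t_-$ and $t_+$ be their values. Let $A=N\setminus(B\cup M)$. These objects depend only on $\sigma$, and $\sum_{i\in M}a_i\le8$. Put

$$\beta=\sum_{i\in B}a_i(1-x_i),\quad \alpha=\sum_{i\in A}a_ix_i,\quad \mu=\sum_{i\in M}a_ix_i,\quad \bar\mu=\sum_{i\in M}a_i(1-x_i),$$

$$V=\sum_{i,j\in M:\ i\text{ before }j}a_ia_j(1-x_i)x_j,\qquad G=V+\alpha+\beta .$$

The kernel $G$ measures how far $x$ is from being an admissible prefix. Its nonnegative rank is $O(n^2)$.

For a set function $\phi$ and $i\in M$, let $d_i(\phi)$ be the change in $\phi$ when $i$ is appended to the prefix preceding it. Define the interpolation error

$$E[\phi](x,\sigma)=\phi(x)-\phi(B)-\sum_{i\in M}d_i(\phi)\,x_i ,$$

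which is linear in $\phi$. The quadratic part of $f$ supplies the margin $G$, and we will use this margin to absorb the error caused by $g$.

**Lemma 2.2.1.** *On the near permutations, $G+E[g\circ s]\preceq D$.*

*Proof.* Let $m=t_-+\mu=t_+-\bar\mu$, so that $s=m+\alpha-\beta$. Using $x_i^2=x_i$, we get

$$-\frac{m^2}{2}+\frac{t_-^2}{2}+\sum_{i\in M}a_i\Big(t_i+\frac{a_i}2\Big)x_i=V .$$

Also $-s^2/2+m^2/2=(\beta-\alpha)(s+m)/2$. Expanding $\ell_\sigma$ around the prefix $B$ therefore gives

$$D=V+E[g\circ s]+\sum_{i\in B}a_i(1-x_i)\Big(\rho_i+\frac{s+m}2\Big)+\sum_{i\in A}a_ix_i\Big(-\rho_i-\frac{s+m}2\Big).$$

For $i\in B$ we have $t_i<-4$ and $t_i+a_i\le t_-$. By concavity, $\rho_i$ is at least the slope of $f$ between $-4$ and $t_-$, read as $f'(-4)$ if these coincide. So $\rho_i\ge(4-t_-)/2-\delta$, and

$$\rho_i+\frac{s+m}2-1=\Big(\rho_i+\frac{t_-}2-\frac32\Big)+\frac{1+s}2+\frac\mu2$$

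has nonnegative rank at most $n+2$. Similarly, for $i\in A$ we have $\rho_i\le-(4+t_+)/2+\delta$, and

$$-\rho_i-\frac{s+m}2-1=\Big(-\rho_i-\frac{t_+}2-\frac32\Big)+\frac{1-s}2+\frac{\bar\mu}2$$

has nonnegative rank at most $n+2$. Sum over $i$. □

Next we compare $x$ with a prefix chosen by counting. If the two differ on a heavy item, the count forces an opposite difference on another heavy item, and $G$ pays for the pair.

**Lemma 2.2.2.** *Let $J\subseteq N$ and $0<b\le1$, with $a_i\ge b$ for all $i\in J$. Let $B'$ be an admissible prefix depending only on $\sigma$. On the rows with $|x\cap J|=\nu$, there is an admissible prefix $y\supseteq B'$, depending only on $\sigma$ and $\nu$, such that*

$$b\,\Lambda_J(x,y)\preceq 17G+b\sum_{i\in J\cap(B'\setminus B)}a_i(1-x_i).$$

*Proof.* Among the admissible prefixes containing $B'$, choose $y$ so that $\nu'=|y\cap J|$ is closest to $\nu$. The possible values of $\nu'$ are consecutive integers. We have

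$$\sum_{j\in J\cap y}(1-x_j)=\nu'-\nu+\sum_{j\in J\setminus y}x_j. \tag{3}$$

The terms of $b\Lambda_J$ with $i\in A\cup B$ are bounded termwise by $\alpha+\beta$. Those with $i\in B'\setminus B$ appear in the statement. Let $i\in(J\cap M)\setminus B'$.

If $i\notin y$, then $\nu'$ is not the largest possible value, so $\nu'\ge\nu$. Multiplying (3) by $x_i$ shows that

$$x_i\sum_{j\in J\cap y}(1-x_j)-x_i=x_i\Big(\nu'-\nu+\sum_{j\in J\setminus y,\ j\ne i}x_j\Big)$$

has nonnegative rank at most $n$.

If $i\in y$, then $\nu'$ is not the smallest possible value, so $\nu'\le\nu$. Multiplying (3) by $1-x_i$ shows in the same way that $(1-x_i)\sum_{j\in J\setminus y}x_j-(1-x_i)$ has nonnegative rank at most $n$.

Multiply these relations by $ba_i$, use $b\le a_j$, and sum over $i$. The terms in question are then bounded, in the order $\preceq$, by a sum of products $a_pa_q(1-x_p)x_q$ in which $p$ precedes $q$ and at least one of them lies in $M$. Each pair occurs at most twice, so this sum is $\preceq2(V+\beta\mu+\alpha\bar\mu)$.

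Finally, $8-\mu=(8-\sum_{i\in M}a_i)+\bar\mu$, so $\beta\mu\preceq8\beta$. Likewise $\alpha\bar\mu\preceq8\alpha$. The total is $2V+17(\alpha+\beta)\preceq17G$. □

**Proposition 2.2.3.** *Under* (A1) *and* (A2)*, the rows of $D$ with $|s(x)|\le1$ form a kernel of rank $O(n^4)$. If* (A2) *holds for nonnegative rank, so does the conclusion.*

*Proof.* Assume there is at least one such row. If $\sigma$ is not near, some interval $[t_i,t_i+a_i]$ contains $[-1,1]$. Let $\lambda$ be the chord of $f$ over that interval, and $\lambda_0$ the chord over $[-1,1]$. Apply (1) with $\rho=\rho_i$ and the prefix preceding $i$. The bracket is

$$f(s)-\lambda(s)=(f-\lambda_0)(s)+\frac{1-s}2\,(f-\lambda)(-1)+\frac{1+s}2\,(f-\lambda)(1),$$

which has nonnegative rank at most three.

Now consider the near permutations. Number the items so that $a_1\ge\dots\ge a_n$. Write $[j]=\{1,\dots,j\}$, and let $[h]$ be the set of items with $a_i>1/n$. Then

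$$g\circ s=\phi_h+\sum_{j>h}\phi_j,\qquad \phi_h=g\circ s_{[h]},\qquad \phi_j(x)=x_j\,g_{a_j}(s_{[j-1]}(x)). \tag{4}$$

The items outside $[h]$ weigh at most one in total. So for $j\ge h$, the value of $s_{[j]}$ on every row and every admissible prefix lies in $[-5,4]$.

We first record a general estimate. Let $J=[j]$ with $j\ge h$. Let $(\phi,L)$ be either $(g\circ s_J,\delta)$ or $(g_b\circ s_J,\delta b)$. By (A1), $|d_i(\phi)|\le La_i$ for $i\in J$, and $d_i(\phi)=0$ for $i\notin J$. For $B'$ and $y$ as in Lemma 2.2.2, assumption (A2) gives

$$\phi(x)-\phi(B')-\!\!\sum_{i\in M\setminus B'}\!\!d_i(\phi)x_i=\phi(x)-\phi(y)-\!\!\sum_{i\in M\setminus B'}\!\!d_i(\phi)(x_i-y_i)\ \succeq\ -2L\,\Lambda_J(x,y). \tag{5}$$

For the first term of (4), fix $|x\cap[h]|$ and take $B'=B$. Then (5) and Lemma 2.2.2 with $b=1/n$ give $E[\phi_h]\succeq-36n\delta\,G$.

For $j>h$, put $J=[j-1]$, $b=a_j$ and $\phi=g_b\circ s_J$, so that $|\phi|\le\delta a_j$. Partition the rows by $x_j$ and $|x\cap J|$. Partition the columns by which of $A$, $B$, $M$ contains $j$. We claim that $E[\phi_j]\succeq-36\delta\,G$ on each rectangle.

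If $j\in A$, then $E[\phi_j]=x_j\phi(x)\succeq-\delta a_jx_j\succeq-\delta G$. Otherwise let $B'$ be the smallest admissible prefix containing $j$. There are three cases.

**$x_j=1$:** Here $E[\phi_j]$ is the left side of (5). The set $B'\setminus B$ is empty if $j\in B$. If $j\in M$, its elements in $J$ precede $j$, so the extra sum in Lemma 2.2.2 consists of terms of $V$. Hence $b\Lambda_J\preceq18G$, and the claim follows from (5).

**$x_j=0$ and $j\in M$:** Here $E[\phi_j]=-\sum_{i\in M\setminus B'}d_i(\phi)x_i\succeq-\delta V$, because these items follow $j$.

**$x_j=0$ and $j\in B$:** Here $E[\phi_j]=-\phi(B)-\sum_{i\in M}d_i(\phi)x_i\succeq-\delta a_j(1+\mu)\succeq-9\delta\beta$.

Each term of (4) has used $O(n)$ rectangles of rank $O(n^2)$. Summing, and adding a nonnegative multiple of $G$, shows that $E[g\circ s]+72n\delta\,G=E[g\circ s]+G$ has rank $O(n^4)$. Lemma 2.2.1 completes the proof. Apart from (A2), every factorization in this subsection uses only scalars. □

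### 2.3 General case: Semialgebraic Functions

We now verify (A2). This is the only step that needs second-order cones.

Fix $J\subseteq N$ and $X\subseteq\{0,1\}^n$. For $\phi:X\to\mathbb R$, put $\Delta\phi(x,y)=\phi(x)-\phi(y)$. A kernel $K$ on $X\times X$ is *dominated*, with constant $C$, if both kernels $C\Lambda_J\pm K$ have rank at most $Cn$. A function $\phi$ is *tame* if $|\phi|\le C$ and $\Delta\phi$ is dominated. We have

$$\Lambda_J+\Delta s_J=2\sum_{i\in J}a_ix_i(1-y_i),\qquad \Lambda_J-\Delta s_J=2\sum_{i\in J}a_i(1-x_i)y_i .$$

So $s_J$ is tame on any set where it is bounded, even for nonnegative rank.

A *Nash germ* at $0\in\mathbb R^d$ is a real function that is analytic near $0$ and algebraic over the real polynomials.

**Lemma 2.3.1.** (i) *The sum and the product of two tame functions are tame.*

(ii) *For every Nash germ $R$ at $0\in\mathbb R^d$ there is a neighborhood $U$ of $0$ with the following property. If $z:X\to U$ has tame coordinates, then $R\circ z$ is tame.*

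*The new constants depend only on the old constants and on $R$. Part* (i) *also holds for nonnegative rank, as does part* (ii) *when $R$ is a rational function regular at $0$.*

*Proof.* See the Appendix. □

The next lemma is what makes our size bound independent of the weights.

**Lemma 2.3.2.** *For every $t_0\in\mathbb R$, the nonzero values of $|a'x-t_0|$ over $x\in\{0,1\}^n$ lie in at most $n+1$ intervals of the form $[v,(n+2)!\,v]$.*

*Proof.* List the vectors $(x,1)$ in nondecreasing order of $|a'x-t_0|$, and select each one that is not spanned by the earlier ones. At most $n+1$ vectors are selected. By Cramer's rule, each vector is a combination of those selected up to its turn, with coefficients at most $(n+1)!$ in absolute value. If the last of these has value $v$, its own value lies in $[v,(n+2)!\,v]$. □

**Theorem 2.3.3.** *Let $f:[0,\infty)\to\mathbb R$ be concave and semialgebraic. There is a constant $C_f$ such that, for all $1\le k\le n$ and all $a\in\mathbb R^n_+$, the polyhedron $\operatorname{conv}(\mathcal P)$ has an SOC formulation of size at most $C_f(nk)^8$. If $f$ is piecewise rational, it has a linear formulation of size at most $C_f(nk)^8$.*

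*Proof.* By Lemmas 2.1.1 and 2.1.2, it suffices to show that $D$ has rank $O(n^8)$, and nonnegative rank $O(n^8)$ in the piecewise rational case.

*Charts.* On each side of each point of $[0,\infty]$, a semialgebraic function is given by a convergent algebraic Puiseux series (see [3]). So on a one-sided punctured neighborhood, either $f$ is affine or

$$t=t_0+\epsilon u^q,\qquad f(t)=(\text{affine function of }t)+u^p\,\Psi(u),\qquad u>0\text{ small}.$$

Here $\epsilon=\pm1$, the numbers $p$ and $q\ne0$ are integers with $p/q\notin\{0,1\}$, and $\Psi$ is a Nash germ with $\Psi(0)\ne0$. At infinity we take $t_0=0$, $\epsilon=1$ and $q<0$.

Consider a nonaffine chart and a center $c=t_0+\epsilon u^q$ in it. Up to an affine function of $\xi$,

$$f(c+u^q\xi)=u^pH(\xi,u),\qquad H(\xi,u)=(1+\epsilon\xi)^{p/q}\,\Psi\big(u(1+\epsilon\xi)^{1/q}\big).$$

The function $H$ is a Nash germ at $(0,0)$. The number $H_{\xi\xi}(0,0)=(p/q)(p/q-1)\Psi(0)$ is nonzero, so it is negative by concavity. Hence, again up to an affine function of $\xi$,

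$$H(\xi,u)=\kappa(u)\big(-\xi^2/2+\xi^3R(\xi,u)\big),$$

where $\kappa(u)>0$ and $R$ is a Nash germ. The divided difference

$$R_1(\xi,\xi',u)=\frac{R(\xi',u)-R(\xi,u)}{\xi'-\xi}$$

is also a Nash germ.

Shrink the chart so that these expansions, and Lemma 2.3.1(ii) for $R$ and $R_1$, apply for every center in it whenever $|\xi|$ and $|\xi'|$ are below a fixed positive bound. Since $[0,\infty]$ is compact, finitely many affine and nonaffine charts cover $[0,\infty)$ except for finitely many points. None of these choices depends on $n$ or $a$.

*Affine charts and exceptional points.* The row $x=0$ of $D$ is zero. Consider the rows whose values $a'x$ lie in one affine chart, or equal one positive exceptional point. A single supporting line of $f$, of slope $\rho$, is tight at all these values. In (1), let $y$ consist of the items with $\rho_i>\rho$. The bracket is then nonnegative and independent of $x$. So these rows have nonnegative rank at most $2n+1$.

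*One window.* For a center $c$ in a nonaffine chart, consider the rows with

$$|a'x-c|\le\omega\,|c-t_0|, \tag{6}$$

where $\omega>0$ is small. Use $(a'x-c)/(\omega u^q)$ as the new function $s(x)$. After subtracting an affine function and dividing by a positive constant, we are in the setting of Section 2.2 with

$$g(t)=\omega\,t^3R(\omega t,u).$$

Thus $|g'|$ and $|g''|$ are $O(\omega)$ on $[-5,5]$. With $t'=t+b$, we also have

$$g_b(t)=\omega b\,\big[(t^2+tt'+t'^2)\,R(\omega t',u)+\omega t^3R_1(\omega t,\omega t',u)\big].$$

Let $X=\{x:s_J(x)\in[-5,4]\}$. By Lemma 2.3.1, the functions $\omega^{-1}g\circ s_J$ and $(\omega b)^{-1}g_b\circ s_J$ are tame on $X$, with constants depending only on the chart. Therefore (A1) and (A2) hold for $\omega=\omega_0/n$, where $\omega_0>0$ depends only on $f$. By Proposition 2.2.3, the rows (6) have rank $O(n^4)$.

*Counting windows.* Among the uncovered rows of a chart, repeatedly take one that minimizes $|a'x-t_0|$, and use its value as the next center. The distances of successive centers from $t_0$ grow by a factor greater than $1+\omega$. By Lemma 2.3.2, the number of windows is $O(n\log((n+2)!)/\omega)=O(n^4)$. So $D$ has rank $O(n^8)$.

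If $f$ is piecewise rational, we can take $q=\pm1$ and $\Psi$ rational. Then $R$ and $R_1$ are rational and regular at the origin, and all the bounds hold for nonnegative rank. □

## 3 Lower Bounds

For every feasible binary $x$, the point $(f(a'x),x)$ is a vertex of $\operatorname{conv}(\mathcal P)$. Both lower bounds compare the field generated by these vertices with the number of coefficients in a formulation.

### 3.1 Linear formulations

We use Bézout's inequality in the following form [13]. The common zero set in $\mathbb C^m$ of any family of polynomials of degree at most $d\ge1$ has at most $d^m$ irreducible components.

**Lemma 3.1.1.** *Suppose a polyhedron has a linear formulation of size $r$. Let $F$ be a finitely generated subfield of $\mathbb R$. Let $\theta_1,\dots,\theta_m$ be the values of one fixed coordinate at some of the vertices, each algebraic of degree at most $d$ over $F$. Then*

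$$\log_2[F(\theta_1,\dots,\theta_m):F]\le(r+1)^2\log_2\big(d(r+1)\big).$$

*Proof.* The polyhedron is an affine image of a section of $\mathbb R^r_+$ by at most $r$ independent equations. Let $\zeta$ list the coefficients of these equations and of the chosen coordinate. It has at most $(r+1)^2$ entries. Every vertex is the image of a basic feasible solution. By Cramer's rule, $\theta_l=P_l(\zeta)/Q_l(\zeta)$, where $P_l$ and $Q_l$ are integer polynomials of degree at most $r+1$, and $Q_l(\zeta)\ne0$.

Let $m_l$ be the minimal polynomial of $\theta_l$ over $F$. Let $Z$ be the complex zero set of the polynomials $Q_l^d\,m_l(P_l/Q_l)$, which have degree at most $d(r+1)$.

Every $F$-embedding $\tau$ of $F(\theta_1,\dots,\theta_m)$ into $\mathbb C$ extends to $F(\zeta)$. The point $\tau(\zeta)$ lies in $Z$, no $Q_l$ vanishes there, and $P_l/Q_l$ takes the value $\tau(\theta_l)$ there. On an irreducible component of $Z$ through this point, the rational function $P_l/Q_l$ takes finitely many values, so it is constant. Distinct embeddings therefore give distinct components, and Bézout's inequality applies. □

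**Theorem 3.1.2.** *Let $f$ be concave and semialgebraic, but not piecewise rational. For all $1\le k\le n$ there are weights $a\in\mathbb R^n_+$ for which every linear formulation of $\operatorname{conv}(\mathcal P)$ has size $\Omega(2^{k/2}/k)$, with a constant depending only on $f$. For $f(t)=\sqrt t$ one may take $a_i=2^{i-1}$.*

*Proof.* For the square root, the subsets of the first $k$ items give the vertex coordinates $\sqrt j$ for $0\le j<2^k$. The square roots of $m$ distinct primes generate a field of degree $2^m$. For $k\ge2$ there are $\Omega(2^k/k)$ primes below $2^k$. Apply Lemma 3.1.1 with $F=\mathbb Q$ and $d=2$.

In general, $f$ is analytic, algebraic and not rational on some open interval $I$. Let $\Sigma$ be the finite set of points of $\mathbb C$ over which the extension $\mathbb C(t,f(t))/\mathbb C(t)$ ramifies. This set is nonempty because $\mathbb C$ is simply connected. Put $m=2^{k-1}$. Choose a rational $\varepsilon>0$ such that $m\varepsilon$ is less than the length of $I$ and less than every distance between two distinct points of $\Sigma$.

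The functions $f_j(t)=f(t+j\varepsilon)$, for $0\le j<m$, are analytic on a common subinterval of $I$. Their ramification sets $\Sigma-j\varepsilon$ are pairwise disjoint. A compositum of extensions that are unramified over a point is unramified over that point. Hence $f_j\notin\mathbb C(t,f_0,\dots,f_{j-1})$, and

$$[\mathbb C(t,f_0,\dots,f_{m-1}):\mathbb C(t)]\ge2^m .$$

Let $F_0$ be the field generated by the coefficients of a real polynomial equation for $f$ on $I$, and let $d$ be the degree of this equation in $f$. The same lower bound holds with $F_0$ in place of $\mathbb C$.

The ring $F_0[t,f_0,\dots,f_{m-1}]$ consists of countably many analytic functions. So there is a point $t^*$ of the subinterval at which no nonzero member vanishes, and evaluation at $t^*$ embeds the ring in $\mathbb R$. The numbers $f(t^*+j\varepsilon)$ thus have degree at most $d$ over $F=F_0(t^*)$, and generate an extension of degree at least $2^m$.

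With $a_1=t^*$ and $a_i=2^{i-2}\varepsilon$ for $i\ge2$, all these numbers are vertex coordinates. Lemma 3.1.1 gives $(r+1)^2\log_2(d(r+1))\ge2^{k-1}$. □

Theorems 2.3.3 and 3.1.2 together give the classification.

**Corollary 3.1.3.** *Let $f$ be concave and semialgebraic. Then $\operatorname{conv}(\mathcal P)$ has SOC formulations of size polynomial in $n$, uniformly in $k$ and $a$. It has linear formulations with this property if and only if $f$ is piecewise rational.*

For the square root with $k=n$ and $a_i=2^{i-1}$, adding the bound $w\le2^n$ gives a polytope. It has an SOC formulation of polynomial size, while its linear formulations have size $2^{\Omega(n)}$. A quadratic margin produces an even larger gap in the plane.

**Proposition 3.1.4.** *For $m\ge3$, the polygon $\operatorname{conv}\{(j,j^2+\sqrt j):1\le j\le m\}$ has an SOC formulation of size $O(\log m)$. Each of its linear formulations has size $\Omega(\sqrt m/\log m)$.*

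*Proof.* The function $t^2+\sqrt t$ is strictly convex for $t\ge1$, so all the points are vertices. The lower bound follows from Lemma 3.1.1 as above.

For the upper bound, the argument of Lemma 2.1.1 reduces the task to bounding the rank of the slack matrix. The top edge contributes one. Partition the vertices $j$ by parity. For the edge between $i$ and $i+1$, let $i'$ be the endpoint with the same parity as $j$, and put $h=j-i'$. The slack is

$$\frac{(\sqrt j-\sqrt{i'})^2}{2\sqrt j}+h(h+\theta),\qquad \theta=\pm1+\frac1{2\sqrt j}-(\sqrt{i+1}-\sqrt i),$$

where the sign is negative when $i'=i$. The first term has rank at most one. For the second, write

$$4h(h+\theta)=(2+\theta)\,h(h+2)+(2-\theta)\,h(h-2).$$

Both $1/(2\sqrt j)$ and $\sqrt{i+1}-\sqrt i$ lie in $[0,1/2]$, so the kernels $2\pm\theta$ have nonnegative rank at most two. Since $h$ is even, the kernels $h(h\pm2)/4$ arise by relabeling from $(u-v)(u-v-1)$, with $u$ and $v$ ranging over $O(m)$ consecutive integers. That kernel has nonnegative rank $O(\log m)$ by [4, 19]. □

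### 3.2 Semidefinite formulations

**Proposition 3.2.1.** *Let $f(t)=\log(1+t)$, or let $f(t)=t^p$ with $p\in(0,1)$ irrational. Let $a_i=2^{i-2}$ for $i\ge2$. For all but countably many $a_1>0$, every semidefinite formulation of $\operatorname{conv}(\mathcal P)$ has size at least $2^{(k-3)/4}$.*

*Proof.* Put $m=2^{k-1}$. Suppose a polynomial $\Phi$ satisfies $\Phi(f(t),\dots,f(t+m-1))=0$ identically. These $m$ functions have distinct finite branch points. Continue the identity along loops with arbitrary winding numbers around them. This shows that $\Phi$ vanishes on a product of $m$ infinite sets, so $\Phi=0$. Hence, for all but countably many $a_1$, the vertex coordinates $f(a_1+j)$ with $0\le j<m$ are algebraically independent over $\mathbb Q$.

A semidefinite formulation of size $r$ needs at most $r^2$ equations. Since $\operatorname{conv}(\mathcal P)$ is full-dimensional, we also have $n+1\le r^2$. So the formulation has at most $2r^2(r^2+1)\le4r^4$ coefficients. Each number $f(a_1+j)$ is the minimum of $w$ over the formulation with $x$ fixed at a binary vector. By the Tarski–Seidenberg theorem [3], it is algebraic over the field generated by the coefficients. Therefore $m\le4r^4$. □

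In particular, for a fixed power cost $t^p$ with $0<p<1$, SOC formulations of polynomial size exist for all $k$ and $a$ if and only if $p$ is rational.

## References

[1] A. Atamtürk and V. Narayanan, *Polymatroids and mean-risk minimization in discrete optimization*, Operations Research Letters, 36 (2008), pp. 618–622.

[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research, 26 (2001).

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] Y. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich, *Small extended formulations for cyclic polytopes*, Discrete & Computational Geometry, 53 (2015).

[5] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, *Approximation limits of linear programs (beyond hierarchies)*, Mathematics of Operations Research, 40 (2015).

[6] J. Denef and L. Lipshitz, *Algebraic power series and diagonals*, Journal of Number Theory, 26 (1987).

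[7] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in Combinatorial Structures and Their Applications, Gordon and Breach, 1970.

[8] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas, *Positive semidefinite rank*, Mathematical Programming, 153 (2015).

[9] H. Fawzi, J. Saunderson, and P. A. Parrilo, *Sparse sums of squares on finite abelian groups and improved semidefinite lifts*, Mathematical Programming, 160 (2016).

[10] S. Fiorini, T. Rothvoß, and H. R. Tiwary, *Extended formulations for polygons*, Discrete & Computational Geometry, 48 (2012).

[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research, 38 (2013).

[12] R. Hassin and A. Tamir, *Maximizing classes of two-parameter objectives over matroids*, Mathematics of Operations Research, 14 (1989), pp. 362–375.

[13] J. Heintz, *Definability and fast quantifier elimination in algebraically closed fields*, Theoretical Computer Science, 24 (1983).

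[14] J. Heintz and M. Sieveking, *Lower bounds for polynomials with algebraic coefficients*, Theoretical Computer Science, 11 (1980).

[15] P. Hrubeš, *On ε-sensitive monotone computations*, Computational Complexity, 29 (2020).

[16] T. Lee and Z. Wei, *The square root rank of the correlation polytope is exponential*, arXiv:1411.6712, 2014.

[17] L. Lovász, *Submodular functions and convexity*, in Mathematical Programming: The State of the Art, Springer, 1983, pp. 235–257.

[18] W. Qian, K. Li, W.-K. Chen, and Y.-H. Dai, *Polyhedral results for two classes of submodular sets with GUB constraints*, arXiv:2601.18360, 2026.

[19] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, Journal of Computer and System Sciences, 43 (1991).

[20] J. Yu and S. Ahmed, *Polyhedral results for a class of cardinality constrained submodular minimization problems*, Discrete Optimization, 24 (2017).

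[21] Q. Yu and S. Küçükyavuz, *Strong valid inequalities for a class of concave submodular minimization problems under cardinality constraints*, Mathematical Programming, 201 (2023).

## Appendix: Proof of Lemma 2.3.1

The kernel $\Lambda_J$ has nonnegative rank at most $2n$. So a domination constant can always be enlarged, and a sum of boundedly many dominated kernels is dominated.

*Multiplying by bounded functions.* Let $\theta=\phi(x)\psi(y)$ with $|\phi|,|\psi|\le1$. Then

$$1\pm\theta=\tfrac12\big[(1+\phi)(1\pm\psi)+(1-\phi)(1\mp\psi)\big] \tag{7}$$

has nonnegative rank at most two. Also,

$$C\Lambda_J+\theta K=\tfrac12(1+\theta)(C\Lambda_J+K)+\tfrac12(1-\theta)(C\Lambda_J-K).$$

So if $K$ is dominated, then so is $\theta K$. The same then holds for the product of $K$ with a fixed polynomial in bounded functions of $x$ and bounded functions of $y$.

Part (i) now follows from $\Delta(\phi\psi)=\phi(x)\,\Delta\psi+\psi(y)\,\Delta\phi$. If $\phi$ is tame and bounded away from zero, then $1/\phi$ is tame, because $\Delta(1/\phi)=-\Delta\phi/(\phi(x)\phi(y))$. This proves (ii) for regular rational functions. The argument so far is valid for nonnegative rank.

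*Algebraic functions.* We use the following standard description of Nash germs. It reflects the fact that they form the Henselization of the local ring of regular rational functions; see [3, Chapter 8] and [6]. For every Nash germ $R$ at $0$, there are a Nash germ $\eta$ with $\eta(0)=0$ and a polynomial $\Pi$ such that

$$\Pi(z,\eta(z))=0,\qquad \Pi_\eta(0,0)=1,$$

and $R$ is a rational function of $(z,\eta)$ that is regular at the origin. It therefore suffices to show that $\eta\circ z$ is tame.

Write $(z,\eta)$ for the values at the row, and $(z',\eta')$ for the values at the column. Define polynomials $W$ and $W_1$ by

$$W=\frac{\Pi(z,\eta)-\Pi(z,\eta')}{\eta-\eta'}=\Pi_\eta(z,\eta)+W_1\,\Delta\eta .$$

Since $\Pi(z,\eta)=\Pi(z',\eta')=0$, there are fixed polynomials $Z_l$ with

$$W\,\Delta\eta=\Pi(z',\eta')-\Pi(z,\eta')=\sum_lZ_l\,\Delta z_l .$$

Hence $W\Delta\eta$ is dominated, and so is $W(\Delta\eta)^2$.

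The polynomial $W-1$ has no constant term. Write it as a sum of $m\ge1$ monomials, some possibly zero. If $U$ is small enough, each of them has the form $\phi(x)\psi(y)/(2m)$ with $|\phi|,|\psi|\le1$. By (7), $W-\tfrac12$ then has nonnegative rank at most $2m$. Since $(\Delta\eta)^2$ has rank at most one, the kernel

$$C\Lambda_J-\tfrac12(\Delta\eta)^2=\big[C\Lambda_J-W(\Delta\eta)^2\big]+\big(W-\tfrac12\big)(\Delta\eta)^2$$

has rank $O(n)$ for a suitable constant $C$. So does $C\Lambda_J+\tfrac12(\Delta\eta)^2$. Thus $(\Delta\eta)^2$ is dominated.

Finally, shrink $U$ so that $\Pi_\eta(z,\eta)\ge\tfrac12$. Then

$$\Delta\eta=\frac{W\,\Delta\eta-W_1(\Delta\eta)^2}{\Pi_\eta(z,\eta)}$$

is dominated, because the numerator is dominated and the denominator depends only on the row. □
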